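\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20truemm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}

\title{The Number of Abscissas Needed for the Fractional Power of a Nonnormal Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Hermitian positive definite matrix, the number of abscissas needed to compute $A^\alpha$ by quadrature is controlled by the condition number.
This paper determines the worst-case cost for real nonnormal $n\times n$ matrices with $\|A\|_2,\|A^{-1}\|_2\le\sqrt\kappa$, for $0<\alpha<1$ and absolute tolerances $\epsilon\le\kappa^{-\alpha/2}\sin(\alpha\pi)/2$.
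If the eigenvalues are known and lie in a fixed sector, the optimal number of abscissas is $\frac12\sum_j\omega(\lambda_j)$ up to a polylogarithmic remainder, where $\omega$ is the harmonic measure of the negative real axis in the annulus $\kappa^{-1/2}<|z|<\kappa^{1/2}$.
For positive eigenvalues, the worst case is $c(\kappa)n+\calO(\log^2n)$, with an explicit $c(\kappa)>0$ for every $\kappa>1$.
If the eigenvalues are only known to be positive, the optimal number is asymptotic to $\frac{\log\kappa}{2\pi^2}\bigl(\log\frac1\epsilon+\frac{2n-1}{12}\log\kappa\bigr)$ as $\kappa\to\infty$, uniformly in $n\ge2$ and $\epsilon$.
The double exponential formula comes within a factor $\calO(\log\log(\kappa/\epsilon))$ of this number.
The lower bounds hold for all rational functions with real coefficients, and the upper bounds use positive abscissas and weights.
\end{abstract}

\section{Introduction}
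We study the cost of approximating the principal power $A^\alpha=\exp(\alpha\log A)$, where $0<\alpha<1$ and $A\in\mathbb{R}^{n\times n}$ has no eigenvalues in $(-\infty,0]$.
Quadrature on the real axis starts from
\begin{equation}\label{eq:int}
 A^\alpha=A\int_0^\infty(sI+A)^{-1}\dd\mu(s),\qquad \dd\mu(s)=\frac{\sin(\alpha\pi)}{\pi}s^{\alpha-1}\dd s.
\end{equation}
An \emph{$m$-point positive formula} replaces $\mu$ by a positive measure on $m$ points of $(0,\infty)$.
Each abscissa costs one shifted linear system.
The result is $r(A)$ for a \emph{real rational function of degree at most $m$}, that is, a quotient of real polynomials of degree at most $m$.

Tatsuoka, Sogabe, Miyatake, Kemmochi, and Zhang \cite{T} apply the double exponential (DE) formula to \eqref{eq:int}.
Their truncation of the integral is valid for general $A$, and the only information about $A$ that it uses is $\|A\|_2$ and $\|A^{-1}\|_2$.
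Their convergence rate is expressed through the product of these two norms, but it is derived only for Hermitian positive definite (HPD) matrices.
The formula also performs well on their nonsymmetric test matrices.
This raises the question of how far the convergence analysis can be extended: what do the two norms guarantee for a nonnormal matrix, for the DE formula or for any replacement of it?

We use the scaling of \cite[Sect.~5]{T}, which brings any matrix of condition number at most $\kappa$ into the form
\begin{equation}\label{eq:norms}
 \|A\|_2\le\sqrt\kappa,\qquad\|A^{-1}\|_2\le\sqrt\kappa\qquad(\kappa>1).
\end{equation}
The goal is $\|r(A)-A^\alpha\|_2\le\epsilon$ in exact arithmetic, and we assume throughout that
\[
 0<\epsilon\le\epsilon_0:=\tfrac12\kappa^{-\alpha/2}\sin(\alpha\pi).
\]

First, we allow the formula to depend on the eigenvalues $\lambda_1,\dots,\lambda_n$.
Let $\omega(\lambda)$ be the probability that Brownian motion from $\lambda$ meets the negative real axis before it leaves the annulus $\kappa^{-1/2}<|z|<\kappa^{1/2}$.
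For eigenvalues in a fixed sector $|\arg z|\le\pi-\delta$, we show that the optimal worst-case number of abscissas is
\begin{equation}\label{eq:res1}
 \frac12\sum_{j=1}^n\omega(\lambda_j)+\calO\Bigl(\log(3n\kappa)\log\frac{3n\kappa}{\epsilon}\Bigr).
\end{equation}
The lower bound comes from a single matrix, so it also applies to formulas designed with full knowledge of $A$.
In particular, for every $\kappa>1$, there is no bound independent of $n$, even if all the eigenvalues equal $1$.

Second, we ask for one formula that serves the whole class $\calA_n(\kappa)$ of real $n\times n$ matrices that satisfy \eqref{eq:norms} and have positive eigenvalues.
As $\kappa\to\infty$, uniformly in $n\ge2$ and $\epsilon\le\epsilon_0$, the optimal number of abscissas is asymptotic to
\begin{equation}\label{eq:res2}
 m_*:=\frac{\log\kappa}{2\pi^2}\Bigl(\log\frac1\epsilon+\frac{2n-1}{12}\log\kappa\Bigr).
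\end{equation}
We then show that $\calO(m_*\log\log(\kappa/\epsilon))$ abscissas suffice for the DE formula on this class.
Both lower bounds hold for all real rational functions, including those with complex or multiple poles.

Much is known for HPD matrices.
Conformal maps achieve a relative error $\epsilon$ with $\calO(\log(2\kappa)\log(1/\epsilon))$ abscissas \cite{HHT}.
Gaussian and trapezoidal formulas are analyzed in \cite{AN,AN2,FI}, and inexact linear solves in \cite{Ot}.
The estimates that we know for nonnormal matrices use further information.
Beckermann and Reichel \cite{BR} assume that the field of values avoids the branch cut, and the analysis of the DE formula for the logarithm in \cite{OS} extends to diagonalizable matrices with positive eigenvalues.
On the negative side, eigenvalues alone do not govern the convergence of GMRES \cite{GPS}.
We are not aware of earlier sharp bounds for rational approximation of $A^\alpha$ over nonnormal matrices constrained by \eqref{eq:norms}.

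Several of our tools are borrowed.
Extremal matrices with a prescribed norm and spectrum are obtained from function spaces by Pt\'ak and Young \cite{PY} and by Nikolski \cite{N}, and we do the same with the help of Sarason's theorem \cite{S}.
The connection between \eqref{eq:norms} and function theory on an annulus is studied in \cite{BBC,Ts}, and the Hilbert space in Section~4.3 appears in \cite{Ts}.
Those spectral set estimates do not apply to $z^\alpha$, whose branch cut crosses the annulus.
The formula in Section~4.2 is a multipoint Pad\'e approximant, for which error bounds by Blaschke products are known \cite{BBL,GL}.
Lemma~\ref{lem:green} is modeled on the Ahlfors--Shimizu form of the first main theorem of value distribution theory.

Section~2 collects preliminaries.
Sections~3 and~4 prove \eqref{eq:res1} and \eqref{eq:res2}.
Section~5 treats the DE formula, and Section~6 concludes.

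\textbf{Notation:}
From now on, $\|\cdot\|$ is the 2-norm.
We put $a=\frac12\log\kappa$ and write $z=\rme^w$, $w=u+\rmi v$.
The letter $C$ denotes positive absolute constants and $C_\alpha$ denotes constants depending only on $\alpha$; both may change from line to line.
Writing $r(A)$ presupposes that no eigenvalue of $A$ is a pole of $r$.
Eigenvalues and interpolation points are counted with multiplicity.

\section{Gaussian quadrature and harmonic measure}
Let $\sigma$ be a measure with a positive density on an interval, and let $\varrho$ be real, continuous, and nonzero there.
Suppose that $|\varrho|\dd\sigma$ has finite moments up to order $2m-1$.
Take its $m$-point Gaussian formula and divide each weight by the value of $|\varrho|$ at the abscissa.
This gives a positive measure $\tilde\sigma$ on $m$ interior points with
\begin{equation}\label{eq:gauss}
 \int\varrho P\dd\tilde\sigma=\int\varrho P\dd\sigma\qquad\text{for all polynomials $P$ of degree less than $2m$.}
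\end{equation}

We also use Hermite's formula on an annulus $\Omega$.
Let $\Pi$ be a polynomial of degree $N$ with all its zeros in $\Omega$.
Let $\varrho$ be meromorphic near $\overline\Omega$, without zeros or poles on $\partial\Omega$, and put $Q=\varrho\Pi$.
If $\Phi/\varrho$ is analytic near $\overline\Omega$ and $P$ is its interpolating polynomial of degree less than $N$ at the zeros of $\Pi$, then
\begin{equation}\label{eq:hermite}
 \Phi(x)-\varrho(x)P(x)=\frac1{2\pi\rmi}\oint_{\partial\Omega}\frac{Q(x)}{Q(z)}\,\frac{\Phi(z)}{z-x}\dd z
\end{equation}
at each $x\in\Omega$ that is not a pole of $\varrho$.
Here $\Phi$ may be matrix valued.

Let $\omega_{b,c}$ be the bounded harmonic function on the rectangle $\{|u|<b,\ |v|<c\}$ that equals $1$ on the horizontal sides and $0$ on the vertical sides.
The logarithm maps the annulus, cut along the negative axis, onto
\[
 \calR=\{|u|<a,\ |v|<\pi\},\qquad\text{and}\qquad\omega(\lambda)=\omega_{a,\pi}(\log\lambda).
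\]
The following estimate is proved in Appendix~A.

\begin{lemma}\label{lem:hm}
Let $|u|\le a$, $|v|\le\pi-\delta$, and $\delta,\eta>0$. Then
\[
 \omega_{a+\eta,\pi}(w)\le\omega_{a,\pi}(w)+2\eta/\delta,\qquad
 \omega_{a,\pi+\eta}(w)\ge\omega_{a,\pi}(w)-2\eta/\delta.
\]
\end{lemma}

\section{Optimal number of abscissas for given eigenvalues}
In this section, $\lambda_1,\dots,\lambda_n$ is a list that is closed under complex conjugation and satisfies
\[
 \rme^{-a}\le|\lambda_j|\le\rme^a,\qquad|\arg\lambda_j|\le\pi-\delta\qquad(0<\delta\le1).
\]
We put $\ell=\log(3n\kappa/\delta)$ and $\eta=\delta/(4n)$.
Section~3.1 constructs a formula, Section~3.2 gives the matching lower bound, and Section~3.3 specializes both to positive eigenvalues.

\subsection{Construction of the formula}
\begin{theorem}\label{thm:up}
There is an $m$-point positive formula $r$ with
\[
 m\le\frac12\sum_{j=1}^n\omega(\lambda_j)+C\ell\Bigl(\ell+\log\frac1\epsilon\Bigr)
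\]
such that $\|r(A)-A^\alpha\|\le\epsilon$ for every $A$ that satisfies \eqref{eq:norms} and has the eigenvalues $\lambda_1,\dots,\lambda_n$.
\end{theorem}

\begin{proof}
Put $b=a+2\eta$, $J=[\rme^{-a-\eta},\rme^{a+\eta}]$, and $\Omega=\{\rme^{-b}<|z|<\rme^b\}$.
Let $G$ be the Green function of $\Omega$, and let $k$ be a positive integer, to be fixed at the end.
We place points on the negative axis whose Green potential exceeds that of the eigenvalues on $-J$, and we interpolate the resolvent at these points.

\emph{Step 1: moving the eigenvalues to the negative axis.}
Fix $x\in(-b,b)$ and write $G_x(y)=G(-\rme^x,-\rme^y)$.
We claim that $G_x$ increases on $(-b,x)$ and decreases on $(x,b)$.
Let $z\mapsto z^*$ be the reflection in a line through $0$ other than the real axis.
On the half of $\Omega$ containing $-\rme^x$, the difference $G(-\rme^x,z)-G(-\rme^x,z^*)$ is the Green function of that half, so it is nonnegative.
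Hence, the maximum of $G(-\rme^x,\cdot)$ on the circle $|z|=\rme^y$ is $G_x(y)$.
The claim follows from the maximum principle on the annulus between this circle and $\partial\Omega$ that does not contain $-\rme^x$.

For each $j$, take the harmonic measure of $\{|u|<b,\ |v|<\pi\}$ at $\log\lambda_j$, restrict it to the horizontal sides, and project it to $(-b,b)$.
Let $\nu$ be the sum of these measures.
By Lemma~\ref{lem:hm}, its mass is at most $\sum_j\omega(\lambda_j)+1$.
Comparison with the Poisson kernel of a half plane shows that its density is at most $2n/(\pi\delta)\le n/\delta$.
The function $G(-\rme^x,\rme^w)$ is harmonic in the rectangle and vanishes on the vertical sides.
It is continuous up to the boundary apart from two logarithmic singularities, so it is the Poisson integral of its boundary values.
Therefore,
\[
 \sum_jG(-\rme^x,\lambda_j)=\int G_x\dd\nu.
\]

Choose at most $\sum_j\omega(\lambda_j)+1$ points $y_i$ that divide $(-b,b)$ into cells of $\nu$-mass at most $1$.
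Set aside one cell containing $x$.
By the claim, the integral over any other cell is at most the value of $G_x$ at its endpoint nearer to $x$, and these endpoints are distinct.
On the remaining cell, we use $G(z,z')\le\log(2\rme^b/|z-z'|)$, which gives $G_x(y)\le2b+\log(2/|x-y|)$.
The bounds on the mass and the density show that this cell contributes at most $2b+\log(2n/\delta)+2$.
Thus,
\begin{equation}\label{eq:sweep}
 \sum_jG(-\rme^x,\lambda_j)-\sum_iG(-\rme^x,-\rme^{y_i})\le C\ell\qquad(|x|<b).
\end{equation}

\emph{Step 2: gaining accuracy.}
For $\xi\in-J$, let $d(\xi)$ be the distance to $\partial\Omega$, so that $\eta\rme^{-b}\le d(\xi)\le\rme^b$.
Comparison with a disk gives $G(z,\xi)\ge\log2$ for $|z-\xi|\le d(\xi)/2$.
By grading the centers geometrically toward both ends, we can cover $-J$ by $C\ell$ such disks.
Form a list $x_1,\dots,x_N$ from the points $-\rme^{y_i}$ and $k$ copies of each center, with one extra copy if this is needed to make $N$ even.
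Then $N\le\sum_j\omega(\lambda_j)+Ck\ell$, and \eqref{eq:sweep} yields
\[
 H(z):=\sum_jG(z,\lambda_j)-\sum_iG(z,x_i)\le C\ell-k\log2\qquad(z\in-J).
\]

\emph{Step 3: the integral over $J$.}
Let $\Pi(z)=\prod_i(z-x_i)$ and $\chi(z)=\prod_j(z-\lambda_j)$.
The function $H-\log|\Pi/\chi|$ is harmonic near $\overline\Omega$ and invariant under conjugation.
Hence, it equals $\operatorname{Re}h+c\log|z|$, where $c\in\mathbb{R}$ and $h$ is analytic and real on the real axis.
Put $\varrho=z^{\lceil c\rceil}\rme^h/\chi$ and $Q=\varrho\Pi$.
Then $\varrho$ is real, finite, and nonzero on $-J$.
Moreover, $\log|Q|$ differs from $H$ by at most $b$, and $H=0$ on $\partial\Omega$.
Consequently, $|Q(x)/Q(z)|\le\rme^{C\ell}2^{-k}$ for $x\in-J$ and $z\in\partial\Omega$.

Let $\Phi(z)$ be $(A-zI)^{-1}$ or $I$.
In both cases $\chi\Phi$ is a polynomial, so \eqref{eq:hermite} applies.
The Neumann series and \eqref{eq:norms} give $\|\Phi\|\le\rme^{C\ell}$ on $\partial\Omega$.
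We obtain a polynomial $P$ of degree less than $N$ with
\[
 \|\Phi-\varrho P\|\le\tau:=\rme^{C\ell}2^{-k}\qquad\text{on }-J.
\]
Let $\tilde\mu$ be the measure on $N/2$ points given by \eqref{eq:gauss} for $\mu|_J$ and $\varrho(-s)$.
It depends on $A$ only through the eigenvalues, and
\[
 \Bigl\|\int_J\Phi(-s)\dd(\mu-\tilde\mu)(s)\Bigr\|\le\tau\bigl(\mu(J)+\tilde\mu(J)\bigr).
\]
If $\tau\le1/2$, the case $\Phi=I$ shows that $\tilde\mu(J)\le3\mu(J)$.
The error for the resolvent is then at most $4\tau\mu(J)\le4\tau\rme^b$.

\emph{Step 4: the two tails.}
For $s>\rme^{a+\eta}$, write $(sI+A)^{-1}=s^{-1}(I+tX)^{-1}$ with $t=\rme^a/s$ and $X=\rme^{-a}A$.
For $s<\rme^{-a-\eta}$, write $(sI+A)^{-1}=A^{-1}(I+tX)^{-1}$ with $t=\rme^as$ and $X=\rme^{-a}A^{-1}$.
In each case $\|X\|\le1$, and $(I+tX)^{-1}$ is integrated over $0<t<\rme^{-\eta}$ against a measure of mass at most $1$, namely the image of $s^{-1}\dd\mu$ or of $\dd\mu$.

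Split this range along the intervals $[1-2^{-j},1-2^{-j-1}]$ with $1\le2^j\le2/\eta$.
On the concentric disk of radius $2^{-j-1}$, the norm of the integrand is at most $2^{j+2}$.
Its Taylor polynomial of degree $2k-1$ therefore has error at most $2^{j+3}4^{-k}$ on the interval.
A $k$-point Gaussian formula on each piece gives a total error of at most $\rme^{C\ell}4^{-k}$ with $Ck\ell$ abscissas.

After multiplication by $A$, the three parts together have error at most $\rme^{C\ell}2^{-k}$.
Taking $k=\lceil C\ell+\log_2(1/\epsilon)\rceil$ with $C$ large enough completes the proof.
\end{proof}

\subsection{Lower bound}
Let $r=p/q$, where $p$ and $q$ are coprime real polynomials of degree at most $m$. Put
\[
 V(w)=\tfrac12\log\bigl(|p(\rme^w)|^2+|\rme^{\alpha w}q(\rme^w)|^2\bigr).
\]
This function is smooth and subharmonic, and it is even and $2\pi$-periodic in $v$.
Its mean over $v$ is convex in $u$ and bounded above by $(m+1)\max\{u,0\}+\calO(1)$.
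The slope of the mean thus lies in $[0,m+1]$, and so
\begin{equation}\label{eq:mass}
 \iint_{0<v<\pi}\Delta V=\iint_{-\pi<v<0}\Delta V\le\pi(m+1).
\end{equation}
The next lemma limits how closely $r$ can agree with a small analytic perturbation of $z^\alpha$.
It is the basis of both lower bounds.

\begin{lemma}\label{lem:green}
Let $\calQ$ be a rectangle $(u_1,u_2)\times(-\pi,\pi)$ or $(u_1,u_2)\times(0,\pi)$.
Let $\Gamma_1$ consist of its sides on $|v|=\pi$, and $\Gamma_0$ of its other sides.
Let $g$ be analytic near $\overline\calQ$, with $|g(w)|\le\frac34\sin(\alpha\pi)\rme^{\alpha u}$ on $\overline\calQ$, and put
\[
 F(w)=p(\rme^w)-q(\rme^w)\bigl(\rme^{\alpha w}+g(w)\bigr),\qquad U=\log|F|-V.
\]
Then $U\le\log3$ on $\overline\calQ$.
If $\psi$ is harmonic near $\overline\calQ$, nonnegative on $\calQ$, and zero on $\Gamma_0$, then
\begin{equation}\label{eq:green}
 2\pi\sum_{\substack{w\in\calQ\\F(w)=0}}\psi(w)-\int_{\Gamma_0}U|\nabla\psi|
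 \le\iint_\calQ\psi\,\Delta V+\pi\sum_{\substack{w\in\Gamma_1\\q(\rme^w)=0}}\psi(w)+C_\alpha\int_{\Gamma_1}|\nabla\psi|.
\end{equation}
Multiplicities are counted in the first sum and ignored in the second.
\end{lemma}

\begin{proof}
We have $\rme^U=|\xi_1-\xi_2f|$, where $(\xi_1,\xi_2)$ is the unit vector in the direction of $(p,\rme^{\alpha u}q)$ and $f=\rme^{\rmi\alpha v}+\rme^{-\alpha u}g$.
Hence, $\rme^U\le(1+|f|^2)^{1/2}\le3$.
On $\Gamma_1$ the vector is real and $|\operatorname{Im}f|\ge\frac14\sin(\alpha\pi)$.
The real linear map $(\xi_1,\xi_2)\mapsto\xi_1-\xi_2f$ has determinant $-\operatorname{Im}f$ and norm at most $3$.
Therefore, $\rme^U\ge\sin(\alpha\pi)/12$ on $\Gamma_1$.
In particular, $F\ne0$ and $|U|\le C_\alpha$ there.

Next, we apply Green's identity to $\psi$ and $U$, after removing small disks around the zeros of $F$.
Zeros on $\Gamma_0$ contribute nothing in the limit because $\psi$ vanishes there.
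On $\Gamma_0$, the outward derivative $\partial_n\psi$ equals $-|\nabla\psi|$.
On $\Gamma_1$, we have $\partial_nV=0$ by symmetry, and $\partial_n\log|F|$ is the tangential derivative of a continuous argument $\vartheta$ of $F$.
Thus, the left-hand side of \eqref{eq:green} equals
\[
 \iint_\calQ\psi\,\Delta V+\int_{\Gamma_1}\psi\dd\vartheta-\int_{\Gamma_1}U\,\partial_n\psi.
\]
The last term is at most $C_\alpha\int_{\Gamma_1}|\nabla\psi|$ in absolute value.

Finally, $\operatorname{Im}F=-\rme^{\alpha u}q\operatorname{Im}f$ on $\Gamma_1$, so $\vartheta$ is a multiple of $\pi$ only at zeros of $q(\rme^w)$.
The integer $\lfloor\vartheta/\pi\rfloor$ is constant between these zeros and changes by at most $1$ across each.
Since $\psi$ vanishes at the ends of each side, integration by parts gives
\[
 \int_{\Gamma_1}\psi\dd\vartheta\le-\pi\int_{\Gamma_1}\lfloor\vartheta/\pi\rfloor\dd\psi+\pi\int_{\Gamma_1}|\nabla\psi|
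 \le\pi\sum_{\substack{w\in\Gamma_1\\q(\rme^w)=0}}\psi(w)+\pi\int_{\Gamma_1}|\nabla\psi|.
\]
This proves \eqref{eq:green}.
\end{proof}

We recall Sarason's theorem \cite{S}.
Let $B$ be a finite Blaschke product on the unit disk, and let $S_B$ be the compression of the shift to $H^2\ominus BH^2$.
The eigenvalues of $S_B$ are the zeros of $B$, and
\begin{equation}\label{eq:sarason}
 \|h(S_B)\|=\min\{\|g\|_\infty\colon g\in h+BH^\infty\}\qquad(h\in H^\infty).
\end{equation}

\begin{theorem}\label{thm:low}
There is a real matrix $A$ with the eigenvalues $\lambda_1,\dots,\lambda_n$ and with $\|A^t\|\le\kappa^{|t|/2}$ for all $t\in\mathbb{R}$ that has the following property.
Let $r$ be a real rational function of degree at most $m$, with $m_-$ distinct poles in $[-\kappa^{1/2},-\kappa^{-1/2}]$.
If $\|r(A)-A^\alpha\|\le\epsilon_0$, then
\[
 2m\ge m+m_-\ge\sum_{j=1}^n\omega(\lambda_j)-C_\alpha\ell.
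\]
\end{theorem}

\begin{proof}
Eigenvalues of modulus $\rme^{\pm a}$ have $\omega=0$ and can be placed in a real normal direct summand.
We may therefore assume that all $w_j=\log\lambda_j$ lie in $\calR$.
Let $\varphi$ map the unit disk conformally onto $\calR$, with $\varphi(0)=0$ and $\varphi'(0)>0$.
Let $B$ have the zeros $\varphi^{-1}(w_j)$, and put
\[
 A=\exp\varphi(S_B).
\]
By symmetry, $\varphi$ has real Taylor coefficients and $H^2\ominus BH^2$ has an orthonormal basis of functions with real coefficients.
In this basis, $A$ is real.
Its eigenvalues are the $\lambda_j$, and its principal logarithm is $\varphi(S_B)$.
By \eqref{eq:sarason}, $\|A^t\|\le\|\rme^{t\varphi}\|_\infty=\rme^{a|t|}$.

Suppose that $\|r(A)-A^\alpha\|\le\epsilon_0$.
Apply \eqref{eq:sarason} to $P\circ\varphi$, where the polynomial $P$ interpolates $r(\rme^w)-\rme^{\alpha w}$ at the $w_j$.
We obtain an analytic interpolant $g$ of the same data with $|g|\le\epsilon_0$ on $\calR$.
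Replace $g(w)$ by $g(tw)$ with $t<1$, and restore the interpolation conditions by adding a polynomial of degree less than $n$.
This polynomial tends to $0$ as $t\to1$.
We may thus assume that $g$ is analytic near $\overline\calR$ and $|g|\le\frac32\epsilon_0$ on $\overline\calR$.
Then Lemma~\ref{lem:green} applies with $\calQ=\calR$, and $F$ vanishes at all the $w_j$.

Take $\psi=\omega_{a,\pi+\eta}$.
By odd reflections in the vertical sides, it extends to a harmonic function on $|v|<\pi+\eta$ that is bounded by $1$.
For $w\in\overline\calR$, let $d(w)\ge\eta$ be the distance to the four points $\pm a\pm\rmi(\pi+\eta)$.
Reflection of $1-\psi$ in a horizontal side extends $\psi$ to the disk of radius $\min\{1,d(w)\}$ about $w$, with $|\psi|\le3$.
Hence, $|\nabla\psi(w)|\le C/\min\{1,d(w)\}$, and so $\oint_{\partial\calR}|\nabla\psi|\le C\ell$.
Since $0\le\psi\le1$ and $U\le\log3$ on $\overline\calR$, \eqref{eq:mass} and \eqref{eq:green} give
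\[
 2\pi\sum_j\psi(w_j)\le2\pi(m+1)+2\pi m_-+C_\alpha\ell.
\]
By Lemma~\ref{lem:hm}, $\sum_j\psi(w_j)\ge\sum_j\omega(\lambda_j)-1$, and the theorem follows.
\end{proof}

\begin{remark}
Theorems~\ref{thm:up} and~\ref{thm:low} prove \eqref{eq:res1}.
They also support the use of the real-axis integral in \cite{T}: to leading order, a real rational function without negative poles needs at least twice the optimal degree.
For a rational function $r$ with complex coefficients, our lower bounds apply to $(r(z)+\overline{r(\bar z)})/2$, whose degree is at most twice that of $r$.
\end{remark}

\subsection{Matrices with positive eigenvalues}
Let $m(A,\epsilon)$ be the least degree of a real rational function $r$ with $\|r(A)-A^\alpha\|\le\epsilon$.

\begin{corollary}\label{cor}
Fix $\alpha$, $\kappa>1$, and $\epsilon\le\epsilon_0$. As $n\to\infty$,
\[
 \max_{A\in\calA_n(\kappa)}m(A,\epsilon)=c(\kappa)n+\calO(\log^2n),\qquad
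 c(\kappa)=\frac2\pi\sum_{k=0}^\infty\frac{(-1)^k}{(2k+1)\cosh\frac{(2k+1)\pi^2}{\log\kappa}}>0.
\]
The same holds if only positive formulas are allowed.
It also holds for the relative error $\|r(A)-A^\alpha\|/\|A^\alpha\|$, provided that $\epsilon\le\kappa^{-\alpha/2}\epsilon_0$.
\end{corollary}

\begin{proof}
Separation of variables gives $\omega(1)=2c(\kappa)$.
For $0<u_0<a$, the harmonic function $\omega_{a,\pi}(u_0-u+\rmi v)-\omega_{a,\pi}(u+\rmi v)$ has nonnegative boundary values on the part $u>u_0/2$ of $\calR$.
Evaluating it at $w=u_0$ and using evenness, we get $\omega(\lambda)\le\omega(1)$ for positive $\lambda$.
Now apply Theorem~\ref{thm:up} to an arbitrary positive spectrum, and Theorem~\ref{thm:low} to $\lambda_1=\dots=\lambda_n=1$.
For the relative error, note that $\|A^\alpha\|\ge\kappa^{-\alpha/2}$ on $\calA_n(\kappa)$, while $\|A^\alpha\|\le\kappa^{\alpha/2}$ in Theorem~\ref{thm:low}.
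\end{proof}

For $\kappa=10$, $10^2$, $10^4$, and $10^7$, the values of $c(\kappa)$ are about $0.018$, $0.147$, $0.374$, and $0.477$.

\begin{remark}
The extremal matrix in Corollary~\ref{cor} is the triangular Toeplitz matrix $A=\exp\varphi(S)$, where $S$ is the $n\times n$ lower shift.
Since $\|X\|\le\sqrt n\,\|Xe_1\|$ for lower triangular Toeplitz $X$, the lower bound also holds for the single vector $A^\alpha e_1$ with tolerance $\epsilon_0/\sqrt n$.
It therefore covers rational Krylov methods whose poles are closed under conjugation.

The integrand in \eqref{eq:int} is not exponentially large for this matrix: $\|s(sI+A)^{-1}\|\le\rme n$ for all $s>0$.
Indeed, let $n\ge2$ and $t=1-1/n$.
Then $S$ is similar to $tS$ through a diagonal matrix of condition number at most $\rme$.
On $|\zeta|\le t$, Harnack's inequality gives $|\operatorname{Im}\varphi|\le\pi-\pi/(2n)$, so $|s/(s+\rme^\varphi)|\le n$.
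Von Neumann's inequality yields the bound.
\end{remark}

\section{Optimal number of abscissas for unknown positive eigenvalues}
We now consider formulas that depend on $A$ only through $n$ and $\kappa$.
Recall $m_*$ from \eqref{eq:res2}.

\begin{theorem}\label{thm:apriori}
There is an absolute constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$, $n\ge2$, and $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(i)] Some positive formula with at most $(1+C\log\log\kappa/\log\kappa)\,m_*$ abscissas has error at most $\epsilon$ for every $A\in\calA_n(\kappa)$.
\item[(ii)] Every real rational function with this accuracy on $\calA_n(\kappa)$ has degree at least $(1-C_\alpha(\log\kappa)^{-2/3})\,m_*$.
\end{enumerate}
\end{theorem}

Section~4.1 identifies the factor by which nonnormality can amplify the scalar error.
Parts (i) and (ii) are proved in Sections~4.2 and~4.3, where $a$ is assumed to be large.

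\subsection{Growth of the resolvent}
For $|u|<a$, let $\phi(u)$ be the $(n-1)$th smallest, counting repetitions, of the numbers $i(a-u)$ and $j(a+u)$ with $i,j=1,2,\dots$.
Put $\phi(u)=0$ for $|u|\ge a$.
For $|u|<a$, the definition is equivalent to
\begin{equation}\label{eq:phi}
 \phi(u)=\min_{\substack{i+j=n-1\\i,j\ge0}}\max\{i(a-u),j(a+u)\}=\max_{\substack{i+j=n\\i,j\ge1}}\min\{i(a-u),j(a+u)\}.
\end{equation}
The first form shows that $\phi$ is $(n-1)$-Lipschitz and that $\frac n4(a-|u|)\le\phi(u)\le(n-1)(a-|u|)$ on $[-a,a]$.
Put
\[
 W(u)=\log(1/\epsilon)+\alpha u+\phi(u),\qquad T=\log(1/\epsilon)+na.
\]
Then $W$ is $n$-Lipschitz, $W\ge0$ on $[-a,a]$, and $|W|\le T$ on $[-2a,2a]$.
By Appendix~B,
\begin{equation}\label{eq:W}
 \int_{-a}^aW(u)\dd u=2a\log\frac1\epsilon+\frac{2n-1}3a^2=2\pi^2m_*\ge\frac{aT}2.
\end{equation}

\begin{lemma}\label{lem:res}
Let $A\in\calA_n(\kappa)$ and $z=\rme^{u+\rmi v}$ with $0<\gamma\le|v|\le\pi$. Then
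\[
 \|z(zI-A)^{-1}\|\le n\bigl(\sin(\gamma/2)\bigr)^{-n}\rme^{\phi(u)}.
\]
\end{lemma}

\begin{proof}
Let $X=A/z$ have the characteristic polynomial $\chi(t)=\sum_kc_kt^k$.
Each eigenvalue $\xi$ of $X$ satisfies $|1-\xi|\ge\sin(\gamma/2)(1+|\xi|)$.
Hence, $\sum_k|c_k|\le(\sin(\gamma/2))^{-n}|\chi(1)|$.
Let $i,j\ge0$ with $i+j=n-1$.
The Cayley--Hamilton theorem gives
\[
 \chi(1)(I-X)^{-1}=\sum_{k=0}^nc_k(I-X^{k-j})(I-X)^{-1}.
\]
Up to sign, each matrix on the right is a sum of at most $n$ powers of $X$ with exponents between $-j$ and $i$.
We have $\|X\|\le\rme^{a-u}$ and $\|X^{-1}\|\le\rme^{a+u}$.
The bound follows from the first form in \eqref{eq:phi} if $|u|<a$, from $j=0$ if $u\ge a$, and from $i=0$ if $u\le-a$.
\end{proof}

\subsection{Upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:apriori}(i)]
Put $\gamma=1/a$, and let $D$ be the set of $z=\rme^{u+\rmi v}$ with $|u|\le a+1$ and $|v|\le\gamma$.
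First, we choose points $z_j=\rme^{u_j}$ on the positive axis for which
\[
 B(z)=\prod_{j=1}^{2m}\frac{\sqrt z-\sqrt{z_j}}{\sqrt z+\sqrt{z_j}}
\]
is small on $D$.
We have $-\log|B(z)|=\sum_jK_v(u-u_j)$, where
\[
 K_v(x)=\frac12\log\frac{\cosh(x/2)+\cos(v/2)}{\cosh(x/2)-\cos(v/2)}=2\sum_{k=1,3,5,\dots}\frac{\rme^{-k|x|/2}\cos(kv/2)}k.
\]
This kernel is positive and decreases in $|x|$ and in $|v|<\pi$.
The series gives $\int K_\gamma=\pi(\pi-\gamma)$, and $K_\gamma(x)\le C\rme^{-|x|/2}$ for $|x|\ge1$.
Consequently,
\[
 \int_{|x|\le2\log a}K_\gamma\ge\pi^2-\frac Ca,\qquad\int|x|K_\gamma(x)\dd x\le C,\qquad K_\gamma(0)\le C\log a.
\]

Let $E=C_0T\log a/a\ge C_0n\log a$, where $C_0$ is a large absolute constant.
The density $(W+E)/\pi^2$ is positive on $|u|\le a+1+2\log a$.
Choose an even number $2m$ of points $u_j$ in this interval whose counting function differs from the distribution function of the density by at most $2$.
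By \eqref{eq:W},
\[
 m\le m_*+CC_0T\log a\le(1+CC_0\log a/a)\,m_*.
\]
Replacing the sum of $K_\gamma(u-u_j)$ by an integral changes it by at most twice the total variation of $K_\gamma$, that is, by $4K_\gamma(0)$.
Since $W$ is $n$-Lipschitz, we obtain, for $C_0$ large,
\begin{equation}\label{eq:B}
 -\log|B(z)|\ge(1-C/a)(W(u)+E)-Cn-C\log a\ge W(u)+E/3\qquad(z\in D).
\end{equation}
In particular, $|B|\le1/8$ on $D$.

Next, let $\tilde\mu$ be given by \eqref{eq:gauss} for $\mu$ and $\varrho(s)=\prod_j(s+z_j)^{-1}$, and let $r$ be the resulting positive formula.
The required moments are finite because $0<\alpha<1$.
The function $Q=B+1/B$ is a polynomial of degree $2m$ divided by $\prod_j(z-z_j)$.
It satisfies $|Q|\le2$ on the negative axis and $1/|Q|\le2|B|$ on $D$.
For $z\in D$, the function $(1-Q(-s)/Q(z))/(z+s)$ of $s$ has the form $\varrho P$ in \eqref{eq:gauss}.
Therefore,
\[
 \Bigl|\int\frac{\dd(\mu-\tilde\mu)(s)}{z+s}\Bigr|\le4|B(z)|\int\frac{\dd(\mu+\tilde\mu)(s)}{|z+s|}.
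\]
At positive $z\in D$, this shows that $\int(z+s)^{-1}\dd\tilde\mu\le3z^{\alpha-1}$.
Using $|z+s|\ge(|z|+s)/\sqrt2$, we then get $|r(z)-z^\alpha|\le C|B(z)||z|^\alpha$ on all of $D$.

Finally, we express $r(A)-A^\alpha$ as a Cauchy integral over $\partial D$.
We use Lemma~\ref{lem:res} on the two segments and the Neumann series on the two arcs.
By \eqref{eq:B},
\[
 \|r(A)-A^\alpha\|\le Can(\pi a)^n\max_{\partial D}\rme^{\phi(u)+\alpha u}|B(z)|\le Can(\pi a)^n\rme^{-E/3}\epsilon.
\]
This is at most $\epsilon$ when $C_0$ is large enough.
\end{proof}

\subsection{Lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:apriori}(ii)]
Let $r$ have degree $m$ and error at most $\epsilon$ on $\calA_n(\kappa)$, and put $f(z)=r(z)-z^\alpha$.
We show that $f$ is locally very close to a small Laurent polynomial, and then we apply Lemma~\ref{lem:green} in a sliding window.
Put $d=a^{1/3}$.
Fix $\lambda_0=\rme^{u_0}$ with $|u_0|\le a-C_1d$, where the absolute constant $C_1\ge3$ is chosen below.

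\emph{Step 1: test matrices.}
Let $\mathcal H$ be the Hilbert space of real Laurent series $\sum_kc_kz^k$ with squared norm $\sum_kc_k^2\rme^{2a|k|}$.
Multiplication by $z$ and by $z^{-1}$ has norm at most $\rme^a$.
For $\lambda>0$ with $|\log\lambda-u_0|\le d$, take the quotient of $\mathcal H$ by the functions that vanish at the $n$ points $\lambda_0,\dots,\lambda_0,\lambda$.
In an orthonormal basis of the quotient, multiplication by $z$ is a matrix $A\in\calA_n(\kappa)$.
The operator $f(A)$ maps the class of $1$ to the class of the functions that interpolate $f$ at these points.
Hence, there is such an interpolant $g_\lambda$ of norm at most $\epsilon$.
By the Cauchy--Schwarz inequality, $|g_\lambda|\le\frac54\epsilon$ on the closure of $\Omega=\{|\log|z||<a-1\}$.

\emph{Step 2: a common Laurent polynomial.}
By the second form in \eqref{eq:phi}, there are $i,j\ge1$ with $i+j=n$ such that $i(a-u_0)$ and $j(a+u_0)$ are both at least $\phi(u_0)$.
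Write $t=z/\lambda_0$.
Apply \eqref{eq:hermite} to $\Phi=g_\lambda$ with $\varrho=t^{1-j}$ and $\Pi=(t-1)^{n-1}$.
The function $g=\varrho P$ is determined by the derivatives of $f$ at $\lambda_0$ up to order $n-2$, so it does not depend on $\lambda$.

On the outer circle of $\Omega$, we have $1/|Q|\le2^n|t|^{-i}$.
On the inner circle, $1/|Q|\le2^n|t|^{j-1}$, and the length of the circle supplies one more factor $|t|$.
For $|\log|x|-u_0|\le d$, we have $|Q(x)|\le\rme^{Cnd}$ and $|z-x|\ge\frac12\max\{|z|,|x|\}$ on $\partial\Omega$.
Thus, with an absolute constant $C_2$ that does not depend on $C_1$,
\begin{equation}\label{eq:close}
 |g_\lambda(x)-g(x)|\le\epsilon\,\rme^{C_2nd-\phi(u_0)}\qquad(|\log|x|-u_0|\le d).
\end{equation}
Take $C_1=4(C_2+1)$.
Since $\phi(u_0)\ge C_1nd/4$, the right-hand side is at most $\epsilon/4$.
Hence, $|g(x)|\le\frac32\epsilon_0$ for these $x$, and Lemma~\ref{lem:green} applies to $g(\rme^w)$ on $\calQ=(u_0-d,u_0+d)\times(0,\pi)$.
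Taking $x=\lambda=\rme^u$ in \eqref{eq:close}, we find that on the bottom side of $\calQ$,
\[
 U(u)\le\log|f(\rme^u)-g(\rme^u)|-\alpha u\le-W(u_0)+Cnd.
\]

\emph{Step 3: averaging over the window.}
Let $k=\pi/(2d)$, and let $c(x)=\cos(kx)$ for $|x|\le d$ and $c(x)=0$ otherwise, so that $\int c=2/k$.
Take $\psi=\cos(k(u-u_0))\sinh(kv)/k$.
Then $|\nabla\psi|\le C$ on $\calQ$, and $|\nabla\psi|=c(u-u_0)$ on the bottom side.
Dropping the first sum in \eqref{eq:green}, we obtain
\[
 \frac2k\bigl(W(u_0)-Cnd\bigr)\le\frac{\sinh(k\pi)}k\Bigl[\iint_{0<v<\pi}c(u-u_0)\,\Delta V+\pi\sum_{q(-\rme^y)=0}c(y-u_0)\Bigr]+C_\alpha d.
\]
Integrate over $|u_0|\le a-C_1d$ and divide by $2/k$.
By \eqref{eq:mass}, $|W|\le T$, and $na\le T$,
\[
 \int_{-a}^aW(u)\dd u-C_\alpha dT\le\frac{\sinh(k\pi)}k\,\pi(2m+1)\le(1+Cd^{-2})\,\pi^2(2m+1).
\]
Since $d/a=d^{-2}=a^{-2/3}$, the assertion follows from \eqref{eq:W}.
\end{proof}

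\section{Comparison with the DE formula}
The DE formula of \cite{T} is a truncation of $h\sum_{k\in\mathbb Z}F_{\mathrm{DE}}(kh)$, where
\[
 F_{\mathrm{DE}}(x)=\frac{\sin(\alpha\pi)}2\cosh(x)\,\rme^{\alpha\pi\sinh(x)/2}A(sI+A)^{-1},\qquad s=\rme^{\pi\sinh(x)/2}.
\]
Lemma~\ref{lem:res} allows us to extend its convergence analysis to $\calA_n(\kappa)$.

\begin{proposition}\label{prop:de}
Let $\kappa\ge\rme^2$, $n\ge2$, and $\epsilon\le\epsilon_0$.
With a mesh size and a truncation that depend only on $\alpha$, $n$, $\kappa$, and $\epsilon$, the DE formula has error at most $\epsilon$ on $\calA_n(\kappa)$ and uses at most $C_\alpha m_*\log\log(\kappa/\epsilon)$ abscissas.
\end{proposition}

\begin{proof}
First, consider the argument $x+\rmi y$ with $|y|\le d:=1/(a+3)$, and put $\xi=\log|s|=\frac\pi2\sinh x\cos y$.
If $|\xi|\le a+1$, then $|\arg s|\le(\pi/2+|\xi|)\tan d\le\pi/2$.
In this case, Lemma~\ref{lem:res} applies to $z=-s$ with $\gamma=\pi/2$.
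If $|\xi|>a+1$, the Neumann series applies.
Hence, $F_{\mathrm{DE}}$ is analytic in the strip, and $\|A(sI+A)^{-1}\|\le\rme^{Cna}\min\{1,\rme^{-\xi}\}$.
It follows that $F_{\mathrm{DE}}$ tends to $0$ uniformly at infinity and, by substituting $\xi$ for $x$, that
\[
 \int_{-\infty}^\infty\|F_{\mathrm{DE}}(x+\rmi y)\|\dd x\le M:=3\rme^{Cna}.
\]
Under these conditions, the error of the infinite trapezoidal sum is at most $2M/(\rme^{2\pi d/h}-1)$ \cite[Thm.~5.1]{TW}.
This is at most $\epsilon/2$ for $1/h=CaT$ with $C$ large, and $aT\le4\pi^2m_*$ by \eqref{eq:W}.

Next, let $\beta=\min\{\alpha,1-\alpha\}$.
For real $x$ with $|\xi|\ge a+1$, we have $\|F_{\mathrm{DE}}(x)\|\le\rme^{a-\beta|\xi|}\cosh x$.
Since $h\le1$, the terms with $|kh|>X+1$ contribute at most $C_\alpha\exp(a-\beta\pi\sinh(X)/2)$ whenever $\frac\pi2\sinh X\ge a+1$.
The choice $X=\log\log(\kappa/\epsilon)+C_\alpha$ makes this at most $\epsilon/2$ and leaves at most $2(X+1)/h+1$ abscissas.
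\end{proof}

By Theorem~\ref{thm:apriori}, for large $\kappa$, no real rational function that serves all of $\calA_n(\kappa)$ improves on the DE formula by more than a factor $C_\alpha\log\log(\kappa/\epsilon)$.
By Corollary~\ref{cor}, the linear growth in $n$ remains even if the formula is adapted to $A$.

\section{Conclusion}
We determined the leading term of the worst-case cost of quadrature for $A^\alpha$ over real matrices with a given condition number, for tolerances $\epsilon\le\epsilon_0$.
When the eigenvalues are known, each of them costs $\omega(\lambda_j)/2$ abscissas.
When they are only known to be positive and $\kappa$ is large, nonnormality contributes the term $(2n-1)\log^2\kappa/(24\pi^2)$.
Thus, the dimension-free estimate of \cite{T} for HPD matrices has no counterpart on $\calA_n(\kappa)$, although the DE formula remains close to optimal on that class.

The results concern the worst case in exact arithmetic.
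We have not evaluated the constants in the remainders or tested the formulas numerically.
The exact cost for unknown eigenvalues at a fixed $\kappa$ remains to be determined.

\appendix
\section{Proof of Lemma~\ref{lem:hm}}
Consider a half strip of width $2p$.
At distance $t$ from its base and $y$ from its axis, the harmonic measure of the base is
\[
 H(t,y)=\frac2\pi\arctan\frac c{\sinh\tau},\qquad c=\cos\frac{\pi y}{2p},\quad\tau=\frac{\pi t}{2p}.
\]
The quantity $c^2+\sinh^2\tau$ is at least $c^2\cosh^2\tau$ and at least $\sinh^2\tau$, and hence at least their geometric mean. Therefore,
\begin{equation}\label{eq:H}
 |\partial_tH|=\frac{c\cosh\tau}{p(c^2+\sinh^2\tau)}\le\min\Bigl\{\frac1{pc},\frac2{\pi t}\Bigr\}.
\end{equation}

Move two opposite sides of $\calR$, of length $2p$, outward by $\eta$.
Let $\theta$ and $\theta'$ be the harmonic measures of this pair of sides before and after the move.
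Let $t_1$ and $t_2$ be the distances from a point of $\calR$ to the two original sides.
We claim that
\[
 \theta-\theta'\le\sum_{i=1}^2\bigl(H(t_i,y)-H(t_i+\eta,y)\bigr)\qquad\text{on }\calR.
\]
Both expressions are bounded and harmonic, and they vanish on the other two sides.
On the side $t_i=0$, the inequality follows from $\theta'\ge H(\eta,y)$.
The maximum principle proves the claim.

For the vertical sides, $pc=\pi\cos(v/2)\ge\delta$.
For the horizontal sides, $t_i\ge\delta$.
In both cases, \eqref{eq:H} gives $\theta-\theta'\le2\eta/\delta$, and these are the two assertions of the lemma. \qed

\section{The integral of $\phi$}
Put $x=(a+u)/(2a)$.
Then $\phi/(2a)$ is the $(n-1)$th smallest of the positive integer multiples of $x$ and $1-x$.
For $1\le j\le n-1$ and $\frac{j-1}{n-1}\le x\le\frac jn$, we have $(j-1)(1-x)\le(n-j)x\le j(1-x)$, so $\phi/(2a)=(n-j)x$.
The remaining subintervals of $[0,1]$ are the images of these under $x\mapsto1-x$, and $\phi$ is even in $u$.
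Using $\sum_{j=0}^N(N-j)j^2=N^2(N^2-1)/12$ for $N=n$ and $N=n-1$, we get
\[
 \int_{-a}^a\phi(u)\dd u=4a^2\sum_{j=1}^{n-1}(n-j)\Bigl[\frac{j^2}{n^2}-\frac{(j-1)^2}{(n-1)^2}\Bigr]=\frac{2n-1}3a^2.
\]

\end{document}
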